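# Freezing of Bistable Gradient Networks with Many Patterns at Low Loading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fate of a random initial state of the bistable gradient network, a Hebbian network of $N$ double-well units, when the number $p$ of random binary patterns is large but much smaller than $N$. For coupling $\gamma<2$, typically no unit ever changes sign. For $\gamma>2$ the vector of overlaps grows to a definite length almost without turning, and hysteresis then pins it near an explicit spurious state. At each fixed $\gamma\ne2$ the probability of retrieving a memory is therefore at most $e^{-cp}$. The suppression of spurious attractors seen in simulations with five patterns does not survive as $p$ grows. For $\gamma>2$ we prove this in two settings: for the unbiased network when $N\to\infty$ is taken before the long-time limit, and for all times in finite networks with $N\ge p^{K(\gamma)}$ and random biases of size $p^{-1/2}$. In the second setting the network can hold almost any direction in the pattern subspace forever, with an error that vanishes as $p$ grows.

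## I. INTRODUCTION

Finding the attractors of a neural network is usually easier than measuring their basins. For the Hopfield network [1], large families of spurious mixtures are known [2,3], and the memories are known to attract inputs with a finite fraction of errors [4]. A more global question is where a random initial state goes. It was studied numerically for up to 18 patterns in [5].

Here we ask this question for the bistable gradient network (BGN) of Chinarov and Menzinger [6]. Node $i$ carries a real variable $x_i$, a bias $b_i$, and the vector $\xi_i\in\{\pm1\}^p$ of its bits in the $p$ stored patterns. We write $\langle F\rangle=N^{-1}\sum_iF_i$ and use the simplified Hebb rule $w_{ij}=\xi_i\cdot\xi_j/N$ of [7]. The dynamics is

$$\dot x_i=-V'(x_i)+h_i,\qquad h_i=\gamma\,\xi_i\cdot m+b_i,\qquad m=\langle\xi x\rangle, \tag{1}$$

where $V(x)=x^4/4-x^2/2$ and $m\in\mathbb R^p$ is the vector of overlaps. The energy per node, $E=\langle V(x)-bx\rangle-\gamma|m|^2/2$, obeys $\dot E=-\langle\dot x^2\rangle$. A unit is bistable when $|h|<h_c=2/(3\sqrt3)$. As $h$ rises through $h_c$, a unit in the lower well jumps from $-1/\sqrt3$ to $2/\sqrt3$. The same soft spins are used to model coherent Ising machines [8].

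McGraw and Menzinger [7] divided the attractors of (1) into retrieval, spin glass and uncondensed states, and showed that states orthogonal to all patterns are unstable for $\gamma>2$. In their simulations, with $N=1000$ and $p=5$, random states began to condense between $\gamma=1$ and $1.5$. At stronger coupling these states reached a memory more often than in the Hopfield network. This suggested that the BGN suppresses spurious attractors without noise or a new learning rule. A numerical study near saturation followed [9]. We know of no rigorous result on the attractor that the BGN reaches from a random state.

We will show that the situation is quite different when $p$ is large. Condensation sets in exactly at $\gamma=2$, and on both sides of this threshold the memories attract an exponentially small fraction of the inputs. The precise settings are given in Sec. II. Above the threshold, the network projects its input onto the pattern subspace, normalizes the projection and keeps it.

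The idea that bistable elements can stabilize a continuum of states comes from models of working memory and neural integrators [10]. Here the continuum has dimension $p-1$, and the state selected by the dynamics is marginal, with units arbitrarily close to flipping. Each flip can provoke others. The main part of our proof shows that these avalanches stay small for all time.

## II. RANDOM INPUTS AND FROZEN STATES

### A. Main results

The bits $\xi_i^\mu$ are independent fair signs. We consider two settings.

**(A)** All $b_i=0$, and $N\to\infty$ at fixed $p$. This is the thermodynamic limit of [7].

**(B)** The $b_i$ are independent and uniform on $[-p^{-1/2},p^{-1/2}]$, and $N\ge p^K$ for a large constant $K=K(\gamma)$.

Let $X_-(h)$ and $X_+(h)$ be the smallest and largest real roots of $V'(x)=h$. A *random input* is the state $x_i(0)=X_{\sigma_i}(b_i)$, where the $\sigma_i$ are further independent fair signs. Without biases this is simply $x_i(0)=\sigma_i$. We put $\|F\|_k=\langle|F|^k\rangle^{1/k}$ and $\|F\|=\|F\|_2$.

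Let $g$ be a standard normal variable with density $\phi$, and let $\Psi(\lambda)=\mathbb E[gX_-(\lambda g)]$. For $\gamma>2$ the equation $r=\Psi(\gamma r)$ has a unique positive root (Lemma 1). To each unit vector $u\in\mathbb R^p$ we attach the *frozen state*

$$x_i^u=X_{\sigma_i}(\gamma r\,\xi_i\cdot u).$$

In this state, units in strong fields follow the field and the others remain in their original wells.

**Theorem 1.** *Let $\gamma>2$ and $\varepsilon>0$. There are $S,p_0,c>0$, depending only on $\gamma$ and $\varepsilon$, such that the following holds for $p\ge p_0$. Start from a random input, put $u=m(0)/|m(0)|$, and let $t_0$ be the first time at which $|m|=r/2$. Let $\mathcal F_T$ be the event that $t_0<\infty$, that $\max_\mu|u_\mu|\le\varepsilon$, and that*

$$\|x(t)-x^u\|\le\varepsilon,\qquad|m(t)-ru|\le\varepsilon \tag{2}$$

*whenever $t_0+S\le t<t_0+T$.*

*In setting A, $\liminf_{N\to\infty}\mathbb P(\mathcal F_T)\ge1-e^{-cp}$ for every finite $T$.*

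*In setting B, $\mathbb P(\mathcal F_\infty)\ge1-e^{-cp}$.*

**Theorem 2.** *Let $0<\gamma<2$, let $p$ be large and $N\ge p^K$, with either choice of biases. With probability at least $1-e^{-cp}$, the trajectory of a random input satisfies $|m(t)|\le C\sqrt{p/N}$ and $|x_i(t)-x_i(0)|\le Cp/\sqrt N$ for all $i$ and $t$.*

A pattern or its mirror image is retrieved when the signs of all the $x_i$ reproduce it. In that case $|m_\mu|=\langle|x|\rangle$. Under (2), however, $\langle|x|\rangle\ge1/\sqrt3-\varepsilon$ while $|m_\mu|\le(r+1)\varepsilon$. Theorem 2 excludes retrieval in the same way.

**Corollary.** *For each positive $\gamma\ne2$ and all large $p$, a random input ends in a memory with probability at most $e^{-cp}$. This holds in setting B, and in setting A with $N\to\infty$ taken before $t-t_0\to\infty$ if $\gamma>2$.*

Call a unit vector $u$ *$\eta$-spread* if $\max_\mu|u_\mu|\le\eta$ and at least half of its coordinates satisfy $|u_\mu|\ge1/(4\sqrt p)$. For fixed $\eta$, such vectors fill all but an exponentially small part of the sphere. Their frozen states are all stable at once.

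**Theorem 3.** *In setting B, let $\gamma>2$ and $\varepsilon>0$. There is $\eta>0$ such that, for large $p$, the following holds with probability at least $1-e^{-p}$. For every $\eta$-spread $u$ and every initial state with $\|x(0)-x^u\|_4\le\eta$, the bounds (2) hold for all $t\ge0$.*

Multiplying $(x_i,\xi_i,b_i)$ by $-\sigma_i$ preserves (1), the overlaps, and the law of the patterns and biases. We therefore take all $\sigma_i=-1$ from now on and write $X=X_-$. Unless indicated otherwise, constants $c,C$ depend only on $\gamma$. The subscript $\perp$ denotes projection orthogonal to $u$, and $z_i=\xi_i\cdot u$.

### B. Self-consistency and the response of a unit

Put $z_c=h_c/(\gamma r)$ and $\kappa(z)=V''(X(\gamma rz))$. The reversible susceptibilities of a frozen state are $\chi_\perp=\mathbb E[1/\kappa(g)]$ and $\chi_\parallel=\mathbb E[g^2/\kappa(g)]$.

**Lemma 1.** *For $\gamma>2$ there is $r>0$ such that $\Psi(\gamma\rho)-\rho$ is positive for $0<\rho<r$ and negative for $\rho>r$. Moreover,*

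$$z_c<\tfrac14,\qquad\chi_\parallel\le\chi_\perp,\qquad1-\gamma\chi_\perp=\sqrt3\,\phi(z_c)/r>0. \tag{3}$$

*Proof.* Let $G(h)=[X(h)-X(-h)]/2$. For $0<h<h_c$ the three roots sum to zero, so $-2G$ is the middle root, and this gives $G>h/2$. For $h>h_c$, the ratio $G/h=1/(X^2-1)$ decreases from 3 to 0. Hence $G-h/\gamma$ changes sign once, at some $h_0$. The difference $\Psi(\lambda)-\lambda/\gamma$ has the sign of

$$\int_0^\infty h\,[G(h)-h/\gamma]\,e^{(h_0^2-h^2)/2\lambda^2}\,dh,$$

which is strictly decreasing in $\lambda$. The sign is negative for large $\lambda$, since $\Psi=O(\lambda^{1/3})$. It is positive at $\lambda=4h_c$, where $\Psi\ge(4/\sqrt3)\phi(1/4)>0.89>\lambda/2$. This gives $r$ and $z_c<1/4$.

For $|h|\le h_c$ we have $|X(h)|\le2/\sqrt3$. Beyond that range $|X|$ is larger and increases with $|h|$. Therefore $(1-z^2)[1/\kappa(z)-1/\kappa(1)]\ge0$, and averaging gives $\chi_\parallel\le\chi_\perp$. Finally, Gaussian integration by parts, including the jump of $X$, gives $r=\gamma r\chi_\perp+\sqrt3\phi(z_c)$. ∎

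The last relation in (3) is the origin of the pinning. A response without a jump would give $\gamma\chi_\perp=1$, leaving no stiffness against a rotation of $m$.

We often use the *comparison principle*: two units with ordered initial states and ordered fields remain ordered. We also need the following estimate.

**Lemma 2.** *Let $y^*=X(h^*)$, $\kappa=V''(y^*)$ and $d=\min(1,|h^*-h_c|)>0$. Suppose that $\dot y=-V'(y)+h(t)$, with $|h-h^*|\le H\le cd$ and $|y(0)-y^*|\le H$. Then $|y-y^*|\le CHd^{-1/2}$ and*

$$\Big|y(t)-y^*-\int_0^te^{-\kappa(t-s)}[h(s)-h^*]\,ds\Big|\le|y(0)-y^*|+CH^2d^{-3/2}.$$

*If $|h^*|\le0.1$ and $y(0)=y^*$, the restriction $H\le cd$ can be dropped.*

*Proof.* The deviation $v=y-y^*$ obeys $\dot v=-\kappa v-3y^*v^2-v^3+h-h^*$, and $\kappa\ge c\sqrt d\,(1+|y^*|)$. For $|v|\le c\sqrt d$ the nonlinear terms are at most $\kappa|v|/2$, so $|v|$ never exceeds $\max(H,2H/\kappa)$. Duhamel's formula gives the second bound. In the last case both bounds follow, for $H>cd$, from $|y|\le2+H$. ∎

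### C. Typical patterns

Let $\zeta$ be uniform on $\{\pm1\}^p$. We call a sample *typical* if it has the following properties.

**(T1)** For every intersection of two half-spaces in $\mathbb R^{p+1}$, the fraction of the points $(\xi_i,b_i)$ in it differs from its probability by at most $N^{-1/3}$.

**(T2)** $N^{-1/2}\le|m(0)|\le2\sqrt{p/N}$, and $u=m(0)/|m(0)|$ is $\eta$-spread.

**(T3)** For Theorem 1 in setting A, the numbers $0,|u_1|,\dots,|u_p|$ differ pairwise by at least $e^{-p}$.

By the Vapnik–Chervonenkis inequality [11], (T1) fails with probability at most $N^{Cp}e^{-cN^{1/3}}\le e^{-p}$. Given the biases, the variables $\sqrt N\,m_\mu(0)$ are independent, sub-Gaussian and nearly standard normal. Each exceeds $1/2$ in modulus with probability above $0.6$. Chernoff bounds then show that (T2) fails with probability at most $e^{-c(\eta)p}$ for large $p$. In setting A the law of $u$ tends to the uniform law on the sphere, so (T3) fails with limiting probability at most $Cp^3e^{-p}$.

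The rest of the proof is deterministic. Arguing by contradiction, it suffices to prove the conclusions far along any sequence of typical samples with $\eta\to0$ and $S\to\infty$. Then $p\to\infty$, and $o(1)$ will refer to this sequence. In setting A we may take $N$ as large as we please in terms of $p$ and $T$. In particular, each vertex of the cube then occurs among the $\xi_i$ with frequency within a factor of 2 of $2^{-p}$.

For a unit vector $e$ we have $|\xi\cdot e|\le\sqrt p$. Hence (T1) and Khintchine's inequality give, uniformly in $e$,

$$\|\xi\cdot e\|=1+o(1),\qquad\|\xi\cdot e\|_k\le C_k,\qquad|\langle\xi F\rangle|\le(1+o(1))\|F\|. \tag{4}$$

We use only finitely many values of $k$ and finitely many powers of $p$, and these determine $K$. By (4), $E\ge\|x\|_4^4/8-C$, so

$$\|x(t)\|_4\le C,\qquad|m(t)|\le C,\qquad\int_0^\infty\|\dot x\|^2dt\le C. \tag{5}$$

**Lemma 3.** *Let $y_1,\dots,y_j$ be a fixed number of bounded vectors orthogonal to $u$. Along any subsequence on which the law of $(\zeta\cdot y_1,\dots,\zeta\cdot y_j)$ converges, the empirical law of $(z,\sqrt p\,b,\xi\cdot y_1,\dots,\xi\cdot y_j)$ converges to the product of the standard normal law, the law of $\sqrt p\,b$, and that limit.*

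*Proof.* By (T1) and the Cramér–Wold theorem, it suffices to show for fixed $s$ and bounded $y\perp u$ that

$$\prod_\mu\cos(su_\mu+y_\mu)-e^{-s^2/2}\prod_\mu\cos y_\mu\to0.$$

At most $C\eta^{-1/2}$ coordinates have $|y_\mu|>\eta^{1/4}$. Over these, $\sum|u_\mu|\to0$, so $su_\mu$ can be dropped. Over the others, $\sum u_\mu^2\to1$ and $\sum u_\mu y_\mu\to0$, and we use $\ln\cos t=-t^2/2+O(t^4)$. ∎

With (4), this lets us evaluate averages as if $z$ were an independent normal variable. It applies to functions of fixed polynomial growth that are almost everywhere continuous under the limit law, and the errors are $o(1)$ uniformly in the vectors. In particular,

$$\langle\xi F(z,b)\rangle=\mathbb E[gF(g,b)]\,u+o(1) \tag{6}$$

uniformly over $F$ nondecreasing in both arguments with $|F|\le C(1+|z|)$. To see the uniformity, enclose $F$ between step functions on a fine grid in $(z,\sqrt p\,b)$. A special case is $\langle\xi x^u\rangle=ru+o(1)$.

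## III. UNCONDENSED STATES AND THE ONSET OF CONDENSATION

### A. Weak coupling

We first prove Theorem 2. Put $v=x-x(0)$. While $\max_i|v_i|$ is below a small constant, $V''$ is close to 2 on every node. Since $|m|\le|m(0)|+(1+o(1))\|v\|$, we obtain

$$\frac d{dt}\|v\|\le-\frac{2-\gamma}2\|v\|+C|m(0)|.$$

Hence $|m|\le C\sqrt{p/N}$ and $|\xi_i\cdot m|\le Cp/\sqrt N$. Lemma 2 gives $\max_i|v_i|\le Cp/\sqrt N$, so the small constant is never reached. ∎

### B. Growth along a ray

From now on $\gamma>2$. We show that the instability amplifies $m$ without turning it.

**Proposition 1.** *The time $t_0$ is finite, and there are times $t_1\le t_0+S$ with $\|x(t_1)-x^u\|\to0$.*

*Proof.* Put $\omega=\gamma-2$ and $\rho=u\cdot m$. We compare $x$ with the solution of

$$\dot{\bar x}=-V'(\bar x)+b+\gamma\rho(t)z,\qquad\bar x(0)=x(0).$$

Let $D=\|x-\bar x\|$ and $\Phi=|\langle\xi_\perp\bar x\rangle|$. Since $V''\ge-1$,

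$$|m_\perp|\le(1+o(1))D+\Phi,\qquad\dot D\le(\gamma+2)D+C\Phi. \tag{7}$$

As long as $\rho$ has remained positive, $\bar x$ is nondecreasing in $z$ and $b$, so $\Phi=o(1)$ by (6).

*The linear stage.* Let $L(t)=|m(0)|+\int_0^t|\dot m|$. Fix a small $\rho_0<r/4$, and consider the initial interval on which

$$|m_\perp|\le\rho\le\rho_0,\qquad L\le(3+3/\omega)\rho. \tag{8}$$

By (4), $\|\sup_{s\le t}|\xi\cdot m(s)|\|_k\le C_kL$. Lemma 2 then bounds $v=x-x(0)$ and $\bar v=\bar x-x(0)$ by $C_kL$ in the same norm. Expanding (1) about $x(0)$ and averaging against $\xi$ gives

$$\dot m=\omega m+2m(0)+O(L^2)+o(1)L.$$

For small $\rho_0$ it follows that $\dot\rho\ge0.9\,\omega\rho$ and $|\dot m|\le(2\omega+2)\rho$. The bound on $L$ in (8) therefore remains strict.

Lemma 2 also gives $\bar v=zA(b)+O(\rho^2z^2)$, where $A$ is monotone and $0\le A\le C\rho$. For a unit vector $e\perp u$ we have $\mathbb E[(\zeta\cdot e)(\zeta\cdot u)A(b)]=0$. Writing $(\xi\cdot e)z$ as a difference of squares and using (T1), the corresponding node average is at most $Cp\rho N^{-1/3}$. Because $m_\perp(0)=0$ and $\rho\ge N^{-1/2}$, this gives $\Phi\le C\rho^{3/2}$. Together with $\Phi=o(1)$ it gives $\Phi\le o(1)\rho^{1.4}$.

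Between $x$ and $\bar x$ we have $V''\ge2-\omega/20$, except on nodes with $|v|+|\bar v|\ge c$. On those nodes $|x-\bar x|\le C_j(|v|+|\bar v|)^j$ for any fixed $j\ge2$. Thus (7) improves to

$$\dot D\le1.1\,\omega D+C_j\rho^j+o(1)\rho^{1.4}.$$

Since $\rho(s)\le\rho(t)e^{-0.9\omega(t-s)}$ and $1.4\times0.9>1.1$, we obtain

$$D\le C_j\rho^j+o(1)\rho^{1.4},\qquad|m_\perp|\le C\rho^{1.4}. \tag{9}$$

Hence (8) persists until the finite time $t_*$ at which $\rho=\rho_0$.

Now use (9) up to the time at which $\rho$ equals a constant $\rho_1<\rho_0$, and (7) afterwards. On $[0,t_*]$ this gives

$$D\le C_j\rho_1^{\,j-(\gamma+2)/(0.9\omega)}+o(1).$$

Choose $j$ to make the exponent positive and let $\rho_1\to0$. We conclude that $D=o(1)$ up to $t_*$.

*The nonlinear stage.* By time $t_*$ the network has dissipated at least $\frac12\int\dot\rho^2\ge c\rho_0^2$. Also $E(0)=-\frac14+o(1)$ and $E\ge-\frac14-o(1)-\gamma|m|^2/2$. Thus $|m|$ stays above a positive constant after $t_*$. By (7), on any interval of fixed length after $t_*$ we have $D=o(1)$, $m_\perp=o(1)$, and

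$$\rho=\langle z\bar x\rangle+o(1)\ge\rho_2,$$

with $\rho_2>0$ independent of that length.

If $\rho\le\rho'$ up to time $t$, comparison gives $z\bar x\le zX(\gamma\rho'z+b)$, so $\rho(t)\le\Psi(\gamma\rho')+o(1)$. By Lemma 1, $\rho$ cannot reach any fixed $\rho'>r$.

For a lower bound, let $Y_s(h)$ be the position at time $s$ of a unit started at $-1$ in the constant field $h$. Then $Y_s(h)\to X(h)$ as $s\to\infty$. We always have $z\bar v\ge0$. If $\rho\ge\rho'$ on $[t-s,t]$, comparison therefore gives $z\bar x(t)\ge zY_s(\gamma\rho'z)-o(1)|z|$. So $\rho(t)$ is at least $\Psi(\gamma\rho')$, up to an error that is small for large $s$.

For any $\delta>0$, the function $\Psi(\gamma\rho')-\rho'$ has a positive minimum on $[\rho_2,r-\delta]$. Finitely many repetitions of the last step give $\rho\ge r-\delta$ after a bounded time. In particular $0\le t_0-t_*\le C$. The upper and lower comparisons now enclose $\bar x$, and dominated convergence gives

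$$\lim_{s\to\infty}\limsup\|x(t_*+s)-x^u\|=0.$$

Take $t_1=t_*+s$ with $s\to\infty$ sufficiently slowly. ∎

### C. Conservation of the order of the overlaps

In setting A, relabel the patterns and reverse their signs so that $u_1>\dots>u_p>0$. Nodes with the same vector $\xi_i=\zeta$ follow the same trajectory, which we call $x(\zeta)$.

**Lemma 4.** *In setting A, up to time $t_0+T$ we have $m_1>\dots>m_p>0$, and $x(\zeta)$ is nondecreasing in each coordinate of $\zeta$.*

*Proof.* Put $m_{p+1}=0$. By (9) and (T3), all gaps $m_\mu-m_{\mu+1}$ exceed $\rho e^{-p}/2$ until $\rho=e^{-3p}$. The remaining time is at most $Cp+T$.

Pair each $\zeta$ having $(\zeta_\mu,\zeta_{\mu+1})=(1,-1)$ with the vector $\zeta'$ in which these entries are exchanged. For $\mu=p$, pair $\zeta_p=1$ with $\zeta_p=-1$. While the gap is positive, comparison gives $\Delta=x(\zeta)-x(\zeta')\ge0$. Since $|x|\le C\sqrt p$, we also have $\dot\Delta\ge-Cp\Delta$. By (T1), the gap is a fixed positive multiple of the mean of $\Delta$, up to an error $O(2^p\sqrt p\,N^{-1/3})$. For large $N$ it cannot vanish in the time available. The last assertion follows from $m_\mu>0$ by comparison. ∎

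## IV. DISSIPATION AND THE WANDERING OF THE OVERLAPS

Even a small vector $m-ru$ could disturb every node in turn, if it explored enough directions. We now show that exploration costs energy.

Let $[t_1,\tau]$ be a finite interval on which $\|x-x^u\|\le\delta_0$, where $\delta_0$ is a small constant. In setting A we require $\tau\le t_0+T$. For $a>0$, cut the interval at $t_1$, and again each time $m$ reaches distance $a$ from its value at the previous cut. Let $J(a)$ be the number of cuts, let $\pi_at$ be the last cut at or before $t$, and define on each node

$$\Omega_a=\sup_{t_1\le t\le\tau}|\xi\cdot[m(t)-m(\pi_at)]|.$$

All scales $a$ will be powers of 3.

**Proposition 2.** *There are constants $\delta_0,a_1,C$, independent of $\tau$, such that for $p^{-1/20}\le a\le a_1$,*

$$J(a)\le Ca^{-8},\qquad\|\Omega_a\|_{400}\le Ca^{0.98}. \tag{10}$$

The proof is an induction over scales, starting from $a_0\asymp p^{-1/8}$ in setting A and $a_0\asymp p^{-25}$ in setting B.

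We use a theorem of Erdős [12]: a subset of $\{\pm1\}^k$ containing no coordinatewise increasing chain of more than $j$ points has measure at most $Cj/\sqrt k$. For small $\delta_0$ we have $|m-ru|\le r/16$, so at least $p/4$ coordinates satisfy $|m_\mu|\ge r/(8\sqrt p)$. Call these coordinates *large*. Conditioning on the others shows that $\gamma\zeta\cdot m$ lies in an interval $I$ with probability at most $C(|I|+p^{-1/2})$. In setting B, adding the bias therefore produces a bounded density. By (T1), in both settings,

$$\langle\mathbf 1\{h(t)\in I\}\rangle\le C|I|\qquad\text{whenever }|I|\ge a_0. \tag{11}$$

### A. The cost of one step

**Lemma 5.** *Given $C_1$, there is $a_1>0$ such that, for $a_0\le a\le a_1$, the energy drops by at least $a^8$ between successive cuts under either of the following conditions:*

*(i) $\|\Omega_a\|_{400}\le C_1a^{0.98}$;*

*(ii) we are in setting A, and $2\gamma\Omega_a\le0.1$ outside a fraction $a^4$ of the nodes.*

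*Proof.* Suppose the drop is smaller. Since $|\dot m|\le2\|\dot x\|$, the distance travelled by $m$ at times when $\|\dot x\|>a^6$ is at most $2a^2$. There are therefore times $s<s'$ between the two cuts at which $\|\dot x\|\le a^6$, with $a/2\le|\Delta m|\le2a$. Here $\Delta$ denotes the change from $s$ to $s'$.

Put $\theta=a^{0.9}$. Discard the nodes on which $|\Delta h|>\theta$, and those on which one of $|\dot x(s)|$, $|\dot x(s')|$, $\int_s^{s'}\dot x^2$ exceeds $a^4$. By (4) and Markov's inequality they form a fraction $O(a^4)$.

On a remaining node let $q(y)=V'(y)-h(s)$, and let $I$ be the segment joining $x(s)$ to $x(s')$. At its ends $|q|\le2\theta$. We claim that, after discarding a further fraction $O(a^4)$,

$$|q|\le4\theta\quad\text{throughout }I. \tag{12}$$

If (12) fails, $I$ contains one of the points $\pm1/\sqrt3$, with $|q|>4\theta$ there.

In case (i), discard the nodes with $2\gamma\Omega_a>\theta$. A remaining node that violates (12) crosses a segment of length $c\sqrt\theta$ on which $|q|\ge2\theta$, and hence $|\dot x|\ge\theta$. It dissipates at least $c\theta^{3/2}>a^4$, which has been excluded.

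In case (ii), consider at time $s$ or $s'$ the set of $\zeta$ with $|x(\zeta)|\le1/\sqrt3$ and $|\dot x(\zeta)|\le a^4$. The function $-V'$ is increasing on this range of $x$. By Lemma 4, along a chain in this set in which only large coordinates change, $\dot x$ rises by at least $c/\sqrt p$ at each step. Erdős's theorem bounds the measure of the set by $C(p^{-1/2}+a^4)\le Ca^4$. Discard these nodes and those with $2\gamma\Omega_a>0.1$. A remaining node that violates (12) crosses all of $[-1/\sqrt3,1/\sqrt3]$, over which $q$ varies by $2h_c>0.7$. It has $|\dot x|\ge0.1$ on a segment of fixed length, and again dissipates too much. This proves (12).

We now estimate the right side of the identity $\gamma|\Delta m|^2=\langle\Delta h\,\Delta x\rangle$. Let $d=\min(1,||h(s)|-h_c|)$. There are three groups of nodes.

- The discarded nodes contribute $O(a^3)$, by Hölder's inequality and (5).
- Nodes with $d\le8\theta$ form a fraction $O(\theta)$ by (11), and have $|\Delta x|\le C\sqrt\theta$ by (12). They contribute $O(\theta^{5/2})=O(a^{9/4})$.
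- On the other nodes, (12) gives $|V''|\ge c\sqrt d$ throughout $I$, and $V''(\tilde x)\Delta x=\Delta h+O(a^4)$ for some $\tilde x\in I$.

Put $Y=1/|V''(\tilde x)|$ on the third group and $Y=0$ elsewhere. With $e=\Delta m/|\Delta m|$, we obtain

$$1\le\gamma\langle(\xi\cdot e)^2Y\rangle+Ca^{1/4}. \tag{13}$$

By (11), $\langle Y^{3/2}\rangle\le C$. Hölder's inequality then shows that the nodes with $Y>\Lambda$ contribute at most $C\Lambda^{-1/5}$ to (13). The function $\min(\Lambda,1/|V''|)$ is Lipschitz, so in it we may replace $\tilde x$ by $x^u$ at a cost $C_\Lambda\delta_0$. Lemma 3 and $\chi_\parallel\le\chi_\perp$ now give

$$1\le\gamma\chi_\perp+C\Lambda^{-1/5}+C_\Lambda\delta_0+Ca^{1/4}+o(1).$$

Choosing $\Lambda$ large, and then $\delta_0$ and $a_1$ small, contradicts (3). ∎

### B. Summing over scales

We prove Proposition 2 by chaining [13]. By (5), $J(a)\le Ca^{-8}$ at every scale to which Lemma 5 applies. Also $J(a)\le J(a/3)$, so the vector $m(\pi_{a/3}t)-m(\pi_at)$ takes at most $2J(a/3)$ values, each of length at most $2a$. By (4),

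$$\|\Omega_a\|_{400}\le\|\Omega_{a/3}\|_{400}+CaJ(a/3)^{1/400}.$$

If Lemma 5 applies at all scales from $a_0$ to $a/3$, summation gives

$$\|\Omega_a\|_{400}\le\|\Omega_{a_0}\|_{400}+Ca^{0.98}, \tag{14}$$

with $C$ independent of $C_1$ and $a_1$.

In setting B, $\Omega_{a_0}\le\sqrt p\,a_0\le Ca_0^{0.98}$. Thus (14) supplies condition (i) at each scale in turn.

In setting A we start the induction with Lemma 4. Outside a fraction of nodes smaller than any power of $1/p$, Hoeffding's inequality gives $|\sum_{\mu\in I}\xi^\mu|\le\sqrt{|I|}\ln p$ for every interval $I$ of indices.

Let $y=m(t)-m(\pi_at)$. On a dyadic range $k\le\mu<2k$, its total variation is at most $C/\sqrt k$, because both overlap vectors are positive, decreasing and bounded in norm. Divide the range into $O(1/a)$ blocks of length at most $\max(1,ak)$. The block means of $y$ contribute at most $C\sqrt a\ln p$ to $|\xi\cdot y|$, by the Cauchy–Schwarz inequality. The deviations from the means vanish if the blocks are single points. Otherwise they obey the same bound, by summation by parts. Adding the dyadic ranges gives $\Omega_a\le C\sqrt a\ln^2p$ on these nodes.

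Consequently condition (ii) holds for $a_0\le a\le p^{-1/20}$. Since $\Omega_{a_0}\le\sqrt p$ on every node, we also get $\|\Omega_{a_0}\|_{400}\le p^{-1/20}$. At larger scales (14) supplies condition (i). ∎

## V. AVALANCHES AND THE STABILITY OF FROZEN STATES

A displacement of $m$ of size $\delta$ can flip a fraction of order $\delta$ of the nodes, and these flips displace $m$ by an amount of the same order. Smallness alone therefore does not stop an avalanche. We will show that the gain of this feedback is less than one, whatever the order and timing of the flips.

### A. A maximal inequality

**Lemma 6.** *Let $W(t)$, $t_1\le t\le\tau$, be a continuous path in $\mathbb R^p$, and let $\Theta$ be nondecreasing, with $W(t_1)=0$ and $\Theta(t_1)=0$. If $|W(t)-W(s)|^2\le\Theta(t)-\Theta(s)$ for all $s<t$, then*

$$\mathbb E\big(\sup_t\zeta\cdot W(t)\big)^2\le\frac\pi2\,\Theta(\tau).$$

*Proof.* We use Vitale's form of the Sudakov–Fernique inequality [14]. It states that if Gaussian vectors $U,U'$ have equal means and $\mathbb E(U_i-U_j)^2\le\mathbb E(U_i'-U_j')^2$ for all $i,j$, then $\mathbb E\max U\le\mathbb E\max U'$.

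Let $\mathbf g$ be standard normal in $\mathbb R^p$ and let $B$ be a Brownian motion. Compare $\mathbf g\cdot W(t)$ with $B_{\Theta(t)}$ at finitely many times, adjoining the same constant coordinate $\lambda\ge0$ to both. Passing to the limit gives

$$\mathbb E\big(\sup_t\mathbf g\cdot W-\lambda\big)_+\le\mathbb E\big(\max_{[0,\Theta(\tau)]}B-\lambda\big)_+.$$

Integration over $\lambda$ and the reflection principle give $\mathbb E(\sup_t\mathbf g\cdot W)^2\le\Theta(\tau)$. If $\zeta$ is the vector of signs of $\mathbf g$, then $\zeta=\sqrt{\pi/2}\,\mathbb E[\mathbf g\mid\zeta]$. Jensen's inequality completes the proof. ∎

### B. The feedback of flips on the field

**Proposition 3.** *If $\|x(t_1)-x^u\|\to0$, then $\|x(t)-x^u\|$ and $|m(t)-ru|$ tend to zero uniformly for $t\ge t_1$ in setting B, and for $t_1\le t\le t_0+T$ in setting A.*

*Proof.* Write $m-ru=\ell u+m_\perp$. Fix a small $\delta$, a power of 3. Suppose that, along a subsequence, there is a first time $\tau$ in the stated range at which $|m-ru|=\delta$ or $\|x-x^u\|=\delta^{1/4}$. Proposition 2 applies on $[t_1,\tau]$.

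Let $s_1,\dots,s_J$ be the cuts at scale $\delta^2$, so that $J\le C\delta^{-16}$. Call a node *ordinary* if

$$\sup_t|h(t)-\gamma rz|\le\delta^{0.9},\qquad\Omega_{\delta^2}\le\delta^{1.6},\qquad|x(t_1)-x^u|\le\delta^2.$$

At scale $3\delta$ the only cut is $t_1$. Hence (10) and Markov's inequality show that the other nodes form a fraction at most $\delta^8$. By (4) and (5), they contribute $O(\delta^2)$ to the overlaps computed below.

*Separating the flips.* Call a node *critical* if $|z-z_c|\le\delta^{0.8}$. On an ordinary noncritical node, Lemma 2 gives $|x-x^u|\le C\delta^{0.5}$ and

$$x(t)-x^u=\gamma\int_{t_1}^te^{-\kappa(z)(t-s)}\,\xi\cdot[m(s)-ru]\,ds+O(\delta^{1.8}d^{-3/2}),$$

where $d\asymp\min(1,|z-z_c|)$. By Lemma 3, the error contributes $O(\delta^{1.4})$ to $m$.

An ordinary critical node obeys

$$\dot x=(x+1/\sqrt3)^2(2/\sqrt3-x)+O(\delta^{0.8}).$$

It starts within $C\delta^{0.4}$ of one of the two zeros of this cubic, and outside such neighbourhoods it moves toward $2/\sqrt3$. It therefore stays within $C\delta^{0.4}$ of its running maximum. We can write

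$$x(t)=x^u+\sqrt3f(t)+O(\delta^{0.4}),$$

where $f$ is continuous and nondecreasing, $0\le f\le1$, and $f(t_1)=0$. This error contributes $O(\delta^{1.2})$ to $m$.

We may take $f\equiv0$ if $z>z_c$, since such a node has already flipped. We may also do so if $z<z_c-\delta^2$ and the field never exceeds $h_c$, since the node then stays below $-1/\sqrt3$. Set $f\equiv0$ on all nodes that are not both ordinary and critical.

By Lemma 3, the matrix $\langle\xi\xi^{\mathsf T}e^{-\kappa(z)t}\mathbf 1_{\rm noncritical}\rangle$ differs by $o(1)$ in operator norm from

$$R_\parallel(t)\,uu^{\mathsf T}+R_\perp(t)\,(1-uu^{\mathsf T}).$$

Here $R_\parallel,R_\perp\ge0$, and both have integral at most $\chi_\perp$ by (3). The error is also $o(1)$ after integration in $t$, since $\kappa\ge c\delta^{0.4}$ on these nodes. Define

$$W(t)=\frac r{\phi(z_c)}\langle\xi_\perp f(t)\rangle,\qquad\nu=\frac r{\phi(z_c)}\langle f(\tau)\rangle,\qquad\bar\ell=\sup_t|\ell(t)|.$$

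Averaging the expressions for $x$ against $\xi$, and using the last relation in (3), we find

$$m_\perp(t)=(1-\gamma\chi_\perp)W(t)+\gamma\int_{t_1}^tR_\perp(t-s)\,m_\perp(s)\,ds+O(\delta^{1.2}),$$

$$\bar\ell\le(1-\gamma\chi_\perp)z_c\nu+\gamma\chi_\perp\bar\ell+O(\delta^{1.2}).$$

Let $\mathcal H$ be the convex hull of the path $W$. It contains 0, and the weights in the first equation have total mass at most 1. The largest distance from $m_\perp(t)$ to $\mathcal H$ is thus at most $\gamma\chi_\perp$ times itself plus $O(\delta^{1.2})$. Consequently

$$\operatorname{dist}(m_\perp(t),\mathcal H)\le C\delta^{1.2},\qquad\bar\ell\le z_c\nu+C\delta^{1.2}. \tag{15}$$

*Which nodes can flip.* Put

$$M(\xi)=z_c\bar\ell+\max_{j\le J}\big(\xi\cdot m_\perp(s_j)\big)_++\delta^{3/2},\qquad Q^2=\mathbb EM(\zeta)^2.$$

In these expectations the trajectory is held fixed. Every node with $f\not\equiv0$ belongs to the set $\mathcal B=\{0\le r(z_c-z)\le M(\xi)\}$. The function $M$ involves a bounded number of projections orthogonal to $u$, so Lemma 3 applies. Since $\phi\le\Gamma\phi(z_c)$ with $\Gamma=e^{1/32}$, it gives

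$$\frac r{\phi(z_c)}\langle F\mathbf 1_{\mathcal B}\rangle\le\Gamma\,\mathbb E[FM]+o(1) \tag{16}$$

for $F=1$, $F=M$ and $F=(\xi\cdot e)_+^2/M$, uniformly over unit vectors $e\perp u$.

The first choice gives $\nu\le\Gamma Q+o(1)$. For the third, $\mathbb E[FM]=1/2$. Take $e$ along $W(t)-W(s)$ and apply the Cauchy–Schwarz inequality with weight $M$. The result is

$$|W(t)-W(s)|^2\le\Big(\frac\Gamma2+o(1)\Big)\frac r{\phi(z_c)}\big\langle M\,[f(t)-f(s)]\big\rangle.$$

The right side is the increment of a nondecreasing function $\Theta$ with $\Theta(t_1)=0$. The second choice in (16) gives $\Theta(\tau)\le\Gamma^2Q^2/2+o(1)$. By Lemma 6, the root mean square of $\sup_t\zeta\cdot W(t)$ is at most $(\sqrt\pi/2)\Gamma Q+o(1)$.

*Closing the loop.* By (15), each $m_\perp(s_j)$ is a point of $\mathcal H$ plus a vector of length $O(\delta^{1.2})$. The largest projection of $\zeta$ on these $J$ remainders has root mean square $O(\delta^{1.2}\sqrt{\ln(2J)})$, by Hoeffding's inequality. The definition of $M$ now yields

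$$Q\le\Gamma\Big(z_c^2+\frac{\sqrt\pi}2\Big)Q+C\delta^{1.2}\sqrt{\ln(1/\delta)}.$$

By Lemma 1, the gain is at most

$$e^{1/32}\Big(\frac1{16}+\frac{\sqrt\pi}2\Big)<0.98.$$

For small $\delta$ we obtain $Q\le\delta^{1.1}$. Since $|W|^2\le\Theta(\tau)$, (15) gives $|m(\tau)-ru|\le C\delta^{1.1}<\delta$. The critical nodes form a fraction $O(\delta^{0.8})$, so the bounds on individual nodes give $\|x(\tau)-x^u\|\le C\delta^{0.4}<\delta^{1/4}$. This contradicts the definition of $\tau$. As $\delta$ can be arbitrarily small, the proposition follows. ∎

Propositions 1 and 3 together prove Theorem 1. In setting B, Proposition 3 uses only (T1), the fact that $u$ is spread, and the bounds (5). These bounds hold for any initial state with $\|x(0)-x^u\|_4\le1$. Taking $t_1=0$ therefore proves Theorem 3. ∎

## VI. CONCLUSIONS

In the two low-loading settings considered here, a random input to a BGN with many patterns has one of two fates. Below $\gamma=2$ it remains uncondensed, so the upper bound on the condensation threshold found in [7] is asymptotically exact. Above $\gamma=2$, a fraction close to $\mathbb P(g>z_c)$ of the units change sign, and the network stops near $x^u$. Because this fraction is less than one half, the final state remains correlated with the input, although its overlap with each single pattern is small.

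For associative memory, this means that no fixed increase of the coupling removes the spurious basins. The freezing argument requires $u$ only to be spread, so one pattern may have a far larger initial overlap than any other and still not be retrieved. The same property is useful if the task is to hold an analog value. By Theorem 3, random binary patterns, the Hebb rule and slightly biased bistable units give an approximate continuous attractor of dimension $p-1$, with no tuning beyond $\gamma>2$.

Our results have several limits. For $\gamma>2$ and exactly zero bias, we have not shown that the limits $N\to\infty$ and $t\to\infty$ can be exchanged. The biases of setting B serve only to start the induction of Sec. IV, and we expect them to be unnecessary. The proof gives no numerical value of $p_0$, so it does not locate the crossover from the behaviour seen at $p=5$. The critical coupling $\gamma=2$ and loadings with $p$ proportional to $N$ remain open.
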